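# An Exact Criterion in the Sensitivity Analysis of Quasi-Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric quasi-variational inclusions in a Hilbert space, where the single-valued operator is locally strongly monotone and Lipschitz, and the implicit resolvent is Lipschitz in the state at one or several step sizes. We find the condition on these constants that is necessary and sufficient for every such inclusion, with data Lipschitz in the parameter, to have a unique Lipschitz solution branch near a given solution. The proof rests on a convexity property relating the resolvent constants at different step sizes.

*Key Words:* quasi-variational inclusions; sensitivity analysis; implicit resolvents; sharp constants.

## 1. INTRODUCTION

Equilibrium problems in which a constraint or a friction law depends on the unknown state lead to inclusions $0\in Tu+A(u,u)$, where $A(\cdot,u)$ is maximal monotone. Building on Dafermos [4], Noor and Noor [9, Theorem 3.1] proved that the solution of a parametric problem of this kind is locally unique and inherits continuity or Lipschitz continuity from the data. They take $T$ to be $\alpha$-strongly monotone and $\beta$-Lipschitz, and the resolvent $(I+\rho A(\cdot,u))^{-1}w$ to be $\gamma$-Lipschitz in $u$. Their proof requires

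$$\gamma<1-\sqrt{1-2\rho\alpha+\rho^2\beta^2}.\tag{1.1}$$

The method has since been applied to more general inclusions; see, for example, [1, 15].

Better constants are known for special structures. For quasi-variational inequalities the resolvent is a projection and does not depend on $\rho$. In that case Nesterov and Scrimali [8] replaced the condition of Noor and Oettli [10] by $\gamma<\alpha/\beta$. Wachsmuth [16] showed that this is sharp, and obtained the sharp bound $2\sqrt{\alpha\beta}/(\alpha+\beta)$ for translated sets when $T$ is a gradient. In [17], the work closest to ours, he extended both bounds to $A(x,u)=B(x-\Phi(u))$ and proved directional differentiability for directionally differentiable data. Contact mechanics uses a different smallness condition [14], and obstacle-type problems can be treated by order and concavity arguments [3].

For a general inclusion, $\gamma$ varies with $\rho$. Suppose that the resolvent estimate is known for all pairs $(\rho,\gamma)$ in some set $\Gamma$. We prove that local solvability, uniqueness and stability hold whenever the convex hull of the points $(\gamma^2,\gamma^2/\rho^2)$, $(\rho,\gamma)\in\Gamma$, contains a point $(p,q)$ with

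$$p<1,\qquad \beta^2p+(1-p)q<\alpha^2.\tag{1.2}$$

If it contains no such point, then solvability, uniqueness and Lipschitz dependence each fail for suitable data with the same constants. For a single pair, which is the setting of [9], the criterion becomes

$$\gamma<\gamma^*(\rho):=\tfrac12\Big(\sqrt{1+2\rho\alpha+\rho^2\beta^2}-\sqrt{1-2\rho\alpha+\rho^2\beta^2}\Big).\tag{1.3}$$

This bound is positive for every $\rho>0$, whereas (1.1) is impossible for $\rho\ge2\alpha/\beta^2$. It is strictly larger than the bound in (1.1) whenever $\alpha<\beta$.

The main step is to show that the points $(\gamma^2,\gamma^2/\rho^2)$ for which the resolvent estimate holds form a convex set. As far as we know, this is new. It implies that two estimates can suffice together although neither suffices alone. We prove the criterion for a finer description of $T$, so that the smallness conditions of [8, 9, 14, 16, 17] mentioned above all follow from it.

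## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space and $M$ is a metric space of parameters. For $\lambda\in M$, let $T_\lambda:H\to H$, and let $A_\lambda(\cdot,u):H\to2^H$ be maximal monotone for each $u\in H$. The parametric quasi-variational inclusion asks for $u\in H$ with

$$0\in T_\lambda u+A_\lambda(u,u).\tag{2.1}$$

If $A_\lambda(\cdot,u)=\partial\varphi_\lambda(\cdot,u)$, with $\varphi_\lambda(\cdot,u)$ proper, convex and lower semicontinuous, this is the mixed quasi-variational inequality

$$\langle T_\lambda u,v-u\rangle+\varphi_\lambda(v,u)\ge\varphi_\lambda(u,u)\qquad\text{for all }v\in H.\tag{2.2}$$

Quasi-variational inequalities arise when $\varphi_\lambda(\cdot,u)$ is the indicator function $\iota_K$ of a closed convex set $K=K_\lambda(u)$.

For a maximal monotone operator $B$ and $\rho>0$, put $J_B^\rho=(I+\rho B)^{-1}$. We use the following standard facts [2]. The maps $J_B^\rho$ and $2J_B^\rho-I$ are defined on all of $H$ and are nonexpansive, and

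$$a\in Bx\iff x=J_B^\rho(x+\rho a).\tag{2.3}$$

If $B$ is a subdifferential, then $J^\rho_B$ is the gradient of a continuously differentiable function.

Write $J^\rho_{\lambda,u}$ for the resolvent of $A_\lambda(\cdot,u)$. The implicit resolvent equations for $(z,u)$ are

$$T_\lambda J^\rho_{\lambda,u}z+\rho^{-1}(z-J^\rho_{\lambda,u}z)=0,\qquad u=J^\rho_{\lambda,u}z.\tag{2.4}$$

The next statement is immediate from (2.3).

LEMMA 2.1 [9, Lemma 2.1]. *The pair $(z,u)$ solves* (2.4) *if and only if $u$ solves* (2.1) *and $z=u-\rho T_\lambda u$.*

Fix a solution $\bar u$ of (2.1) for $\lambda=\bar\lambda$, and put $\bar a=-T_{\bar\lambda}\bar u$ and $\bar z_\rho=\bar u+\rho\bar a$. For $x\ne y$, let $\zeta=\zeta_\lambda(x,y)$ be the complex number determined by

$$\operatorname{Re}\zeta=\frac{\langle T_\lambda x-T_\lambda y,x-y\rangle}{\|x-y\|^2},\qquad|\zeta|=\frac{\|T_\lambda x-T_\lambda y\|}{\|x-y\|},\qquad\operatorname{Im}\zeta\ge0.$$

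These numbers form the upper half of the scaled relative graph of Ryu, Hannah and Yin [13]. From now on, $\Sigma$ is a nonempty compact subset of $\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta\ge0\}$.

DEFINITION 2.1. The operator $T_\lambda$ is *locally of type $\Sigma$* if there is a closed ball $X$ centered at $\bar u$ such that $\zeta_\lambda(x,y)\in\Sigma$ for all distinct $x,y\in X$ and all $\lambda$ in a neighborhood of $\bar\lambda$.

Local strong monotonicity and Lipschitz continuity with constants $0<\alpha\le\beta$ correspond to

$$\Sigma(\alpha,\beta)=\{\zeta:\operatorname{Re}\zeta\ge\alpha,\ |\zeta|\le\beta,\ \operatorname{Im}\zeta\ge0\}.$$

DEFINITION 2.2. A pair $(\rho,\gamma)$ of positive numbers is *admissible* if

$$\|J^\rho_{\lambda,u}w-J^\rho_{\lambda,v}w\|\le\gamma\|u-v\|\tag{2.5}$$

for all $(u,v,w,\lambda)$ in a neighborhood of $(\bar u,\bar u,\bar z_\rho,\bar\lambda)$. It is *globally admissible* if (2.5) holds everywhere, as is assumed in [9].

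For a nonempty set $\Gamma\subset(0,\infty)^2$, let

$$C(\Gamma)=\operatorname{conv}\{(\gamma^2,\gamma^2/\rho^2):(\rho,\gamma)\in\Gamma\}.$$

*Assumption* 2.1. The map $\lambda\mapsto T_\lambda\bar u$ and, for some $\sigma>0$, the map $\lambda\mapsto J^\sigma_{\lambda,\bar u}\bar z_\sigma$ are continuous at $\bar\lambda$.

No differentiability of the data is assumed. The derivatives in our proof come from the following case of a theorem of Phelps.

LEMMA 2.2 [12]. *A Lipschitz map from an open subset of a separable Hilbert space into a Hilbert space is Gâteaux differentiable, with bounded linear derivative, outside a set that is null for every nondegenerate Gaussian measure.*

## 3. MAIN RESULTS

We begin with an error bound for the problem in which the second argument of $A$ is frozen. For $\operatorname{Re}\zeta>0$, put

$$h_\rho(\zeta)=\tfrac12\big(|1+\rho\zeta|-|1-\rho\zeta|\big)>0.$$

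The bound sharpens the classical residual estimate of Pang [11]. Its proof uses the reflected resolvent, as in the analysis of Douglas–Rachford splitting [6].

LEMMA 3.1. (a) *Let $B$ be maximal monotone and $0\in T_\lambda x+Bx$. If $y\neq x$ and $\zeta=\zeta_\lambda(x,y)$ has positive real part, then*

$$h_\rho(\zeta)\|y-x\|\le\|y-J_B^\rho(y-\rho T_\lambda y)\|.\tag{3.1}$$

(b) *Let $\operatorname{Re}\zeta>0$, $\gamma>0$ and $(p,q)=(\gamma^2,\gamma^2/\rho^2)$. Then $\gamma<h_\rho(\zeta)$ if and only if*

$$p<1,\qquad p|\zeta|^2+(1-p)q<(\operatorname{Re}\zeta)^2.\tag{3.2}$$

*Proof.* (a) Put $d=y-x$, $t=T_\lambda y-T_\lambda x$ and $e=y-J^\rho_B(y-\rho T_\lambda y)$. The nonexpansive map $2J_B^\rho-I$ sends $x-\rho T_\lambda x$ to $x+\rho T_\lambda x$, and $y-\rho T_\lambda y$ to $y+\rho T_\lambda y-2e$. Hence

$$\|d+\rho t-2e\|\le\|d-\rho t\|.$$

Since $\|d\pm\rho t\|=|1\pm\rho\zeta|\,\|d\|$, the triangle inequality gives (3.1).

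(b) Let $h=h_\rho(\zeta)$ and $\tilde h=\frac12(|1+\rho\zeta|+|1-\rho\zeta|)$. Then $h\le1\le\tilde h$, $h\tilde h=\rho\operatorname{Re}\zeta$ and $h^2+\tilde h^2=1+\rho^2|\zeta|^2$. Therefore

$$(h^2-p)(\tilde h^2-p)=\rho^2\big[(\operatorname{Re}\zeta)^2-p|\zeta|^2-(1-p)q\big].$$

Each of the two conditions implies $p<1$, and then $\tilde h^2-p>0$. The equivalence follows. ∎

Next we compare different step sizes. Part (a) below is well known; for projections see [5].

LEMMA 3.2. (a) *If $B$ is maximal monotone, $x,a\in H$ and $\rho,\sigma>0$, then*

$$\|x-J^\rho_B(x+\rho a)\|\le\max\{1,\rho/\sigma\}\,\|x-J_B^\sigma(x+\sigma a)\|.\tag{3.3}$$

(b) *Let Assumption* 2.1 *hold and let $(\rho_1,\gamma_1)$ be admissible. Then, for every $\rho>0$,*

$$J^\rho_{\lambda,v}w\to\bar u\qquad\text{as }(v,w,\lambda)\to(\bar u,\bar z_\rho,\bar\lambda),\tag{3.4}$$

*and $(\rho,\gamma_1\max\{1,\rho/\rho_1\})$ is admissible. This pair is globally admissible if $(\rho_1,\gamma_1)$ is.*

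*Proof.* (a) Put $e_\rho=x-J^\rho_B(x+\rho a)$, so that $a+e_\rho/\rho\in B(x-e_\rho)$. Monotonicity gives $\langle e_\rho-e_\sigma,e_\rho/\rho-e_\sigma/\sigma\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|e_\rho\|-\|e_\sigma\|)\,(\|e_\rho\|/\rho-\|e_\sigma\|/\sigma)\le0.$$

One of the factors is nonpositive, which proves (3.3).

(b) Assumption 2.1 and (3.3), with $(x,a)=(\bar u,\bar a)$, give $J^{\rho_1}_{\lambda,\bar u}\bar z_{\rho_1}\to\bar u$. By (2.5), $J^{\rho_1}_{\lambda,v}\bar z_{\rho_1}\to\bar u$ as $(v,\lambda)\to(\bar u,\bar\lambda)$. A second use of (3.3) gives $J^\rho_{\lambda,v}\bar z_\rho\to\bar u$, and nonexpansiveness gives (3.4).

Now put $x=J^\rho_{\lambda,u}w$ and $a=(w-x)/\rho$. By (2.3), $x=J^{\rho_1}_{\lambda,u}(x+\rho_1a)$. By (3.4), $x+\rho_1a$ is near $\bar z_{\rho_1}$ when $(u,w,\lambda)$ is near $(\bar u,\bar z_\rho,\bar\lambda)$. Applying (3.3) with $B=A_\lambda(\cdot,v)$ and $\sigma=\rho_1$, and then (2.5), proves the remaining assertions. ∎

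The following lemma is the central step.

LEMMA 3.3. *Under Assumption* 2.1, *the set*

$$\{(\gamma^k,\gamma^k/\rho^k):(\rho,\gamma)\text{ is admissible}\}$$

*is convex for $k=2$. If every $A_\lambda(\cdot,u)$ is a subdifferential, it is also convex for $k=1$. The same holds for globally admissible pairs.*

*Proof.* Let $(\rho_1,\gamma_1)$ and $(\rho_2,\gamma_2)$ be admissible, and let $\tau_1,\tau_2\ge0$ have sum $1$. Let $(\rho,\gamma)$ correspond to the convex combination with these weights. With $r_j=\rho/\rho_j$, this means that

$$\sum_j\tau_j\gamma_j^k=\gamma^k=\sum_j\tau_j\gamma_j^kr_j^k.\tag{3.5}$$

We must show that $(\rho,\gamma)$ is admissible.

*Step 1: Reduction to a separable space.* By Lemma 3.2(b), there are open balls $U$ and $W$ about $\bar u$ and $\bar z_\rho$, and a neighborhood $N$ of $\bar\lambda$, with the following properties for $\lambda\in N$.

(i) The map $(v,w)\mapsto J^\rho_{\lambda,v}w$ is Lipschitz on $U\times W$.

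(ii) If $x=J^\rho_{\lambda,v'}w$ with $(v',w)\in U\times W$, then (2.5) holds for $(\rho_j,\gamma_j)$, $j=1,2$, at the point $x+(w-x)/r_j$ for all $u,v\in U$.

In the global case take $U=W=H$ and $N=M$.

Fix $\lambda\in N$, $u,v\in U$ and $w^\circ\in W$. Put

$$\delta=\|u-v\|,\qquad v_t=(1-t)u+tv,\qquad F(t,w)=J^\rho_{\lambda,v_t}w.$$

Let $E_1$ be the span of $w^\circ$, and let $E_{n+1}$ be the closed span of $E_n$ and $F([0,1]\times(W\cap E_n))$. The closure $E$ of $\bigcup_nE_n$ is separable. Since $W$ is open and $F$ is continuous, $F$ maps $[0,1]\times(W\cap E)$ into $E$. We restrict $F$ to this set.

*Step 2: Bounds at a point of differentiability.* Let $F$ be Gâteaux differentiable at $(t,w)$, $0<t<1$, with derivative $(s,y)\mapsto se+Ly$. Here $e\in E$ and $L$ is a bounded operator on $E$. Since $2F(t,\cdot)-I$ is nonexpansive,

$$\|2L^*-I\|=\|2L-I\|\le1.\tag{3.6}$$

In particular, $L$ and $I-L$ are monotone. Thus $D_j=I-L+r_jL$ satisfies $\langle D_jy,y\rangle\ge\min\{1,r_j\}\|y\|^2$ and is invertible. We claim that

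$$\|D_j^{-1}e\|\le\gamma_j\delta.\tag{3.7}$$

Put $e_j=D_j^{-1}e$ and $y_j=(1-r_j)e_j$, so that $e+Ly_j=e_j$. For small $s$, define

$$x_s=F(t+s,w+sy_j),\qquad w_s=x_s+(w+sy_j-x_s)/r_j.$$

Then $x_s=x_0+se_j+o(s)$. Also $w_s=w_0+o(s)$, because $e_j+(y_j-e_j)/r_j=0$. By (2.3), $x_s=J^{\rho_j}_{\lambda,v_{t+s}}w_s$. Nonexpansiveness and (ii) therefore give

$$\|x_s-x_0\|\le\|w_s-w_0\|+\gamma_j\delta|s|.$$

Dividing by $|s|$ and letting $s\to0$ proves (3.7).

*Step 3: Proof that $\|e\|\le\gamma\delta$.* We may assume $e\ne0$. Put $n=e/\|e\|$, $Q=L^*n$ and $P=n-Q$. By (3.6), $\|Q-P\|\le1=\|Q+P\|$, so $\langle P,Q\rangle\ge0$.

Let $k=2$. From (3.7),

$$\|e\|=\langle D_j^{-1}e,D_j^*n\rangle\le\gamma_j\delta\|P+r_jQ\|.$$

By (3.5) and the Cauchy–Schwarz inequality, $\sum_j\tau_j\gamma_j^2r_j\le\gamma^2$. Squaring and averaging, we obtain

$$\|e\|^2\le\delta^2\sum_j\tau_j\gamma_j^2\big(\|P\|^2+2r_j\langle P,Q\rangle+r_j^2\|Q\|^2\big)\le\gamma^2\delta^2\|P+Q\|^2=\gamma^2\delta^2.$$

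Now let $k=1$ and let the operators be subdifferentials. Then $F(t,\cdot)$ is a gradient on $W\cap E$. Being Lipschitz, it is Fréchet differentiable at $w$ along each plane through $w$. The symmetry of second derivatives gives $L=L^*$, so $D_j$ is self-adjoint and positive. Hence $1\le\langle D_jn,n\rangle\langle D_j^{-1}n,n\rangle$, and (3.7) yields

$$\|e\|\le\gamma_j\delta\langle D_jn,n\rangle=\gamma_j\delta\big(\langle P,n\rangle+r_j\langle Q,n\rangle\big).$$

Averaging and using (3.5), we again obtain $\|e\|\le\gamma\delta$.

*Step 4: Integration.* Apply Lemma 2.2 and Fubini's theorem to a product of nondegenerate Gaussian measures on $\mathbb R\times E$. Such measures have full support. Hence, for a dense set of $w\in W\cap E$, the map $F$ is Gâteaux differentiable at $(t,w)$ for almost every $t\in(0,1)$. For these $w$, Step 3 shows that the Lipschitz curve $F(\cdot,w)$ has speed at most $\gamma\delta$ almost everywhere. Thus $\|F(1,w)-F(0,w)\|\le\gamma\delta$. Letting $w\to w^\circ$ proves (2.5) on $U\times U\times W\times N$. ∎

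*Remark* 3.1. For $A(x,u)=ix+u$ on $\mathbb C=\mathbb R^2$, the admissible pairs are exactly those with $\gamma^2+\gamma^2/\rho^2\ge1$. Thus the statement for $k=2$ is sharp, and the one for $k=1$ fails for general monotone operators. The linear estimate used for $k=1$ is related to the concavity of $\mu\mapsto1/\|(B+\mu I)^{-1}g\|$ for positive semidefinite symmetric $B$, familiar from trust region methods [7].

It is essential that $u$ can move along segments. On $\mathbb R$, the resolvents of the subdifferentials of $\iota_{[0,\infty)}(x)$ and $\iota_{[0,\infty)}(x)+\max\{1-x,0\}$ are at uniform distance $\min\{1,\rho\}$. The corresponding set $\{\max\{p,q\}\ge1\}$ is not convex. So Lemma 3.3 has no analogue for just two operators.

We can now prove the sensitivity theorem. Its hypothesis is the following condition.

**(S)** *For every $\zeta\in\Sigma$, some $(p,q)\in C(\Gamma)$ satisfies* (3.2).

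For $\Sigma=\Sigma(\alpha,\beta)$, the most restrictive point is $\zeta=\alpha+i\sqrt{\beta^2-\alpha^2}$. In that case (S) says that $C(\Gamma)$ contains a solution of (1.2).

THEOREM 3.1. *Let Assumption* 2.1 *hold, let $T_\lambda$ be locally of type $\Sigma$, and let all pairs in $\Gamma$ be admissible. Suppose that* (S) *holds. Then there are a closed ball $Y$ centered at $\bar u$ and a neighborhood $N$ of $\bar\lambda$ with the following properties.*

(a) *For $\lambda\in N$, problem* (2.1) *has exactly one solution $u(\lambda)$ in $Y$. It lies in the interior of $Y$, and $u(\lambda)\to u(\bar\lambda)=\bar u$ as $\lambda\to\bar\lambda$.*

(b) *For every $\sigma>0$ there is a constant $c_\sigma$ such that*

$$\|y-u(\lambda)\|\le c_\sigma\|y-J^\sigma_{\lambda,y}(y-\sigma T_\lambda y)\|\qquad(y\in Y,\ \lambda\in N).\tag{3.8}$$

(c) *Put $z(\lambda)=u(\lambda)-\sigma T_\lambda u(\lambda)$. Then $(z(\lambda),u(\lambda))$ is the only solution of* (2.4), *with step $\sigma$, such that $u\in Y$. For $\lambda,\lambda'\in N$, $u'=u(\lambda')$ and $z'=z(\lambda')$,*

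$$\|u(\lambda)-u'\|\le c_\sigma\big(\|J^\sigma_{\lambda,u'}z'-J^\sigma_{\lambda',u'}z'\|+\sigma\|T_\lambda u'-T_{\lambda'}u'\|\big).\tag{3.9}$$

(d) *The functions $u(\cdot)$ and $z(\cdot)$ are continuous at $\bar\lambda$. They are Lipschitz at $\bar\lambda$ if $T_\lambda\bar u$ and $J^\sigma_{\lambda,\bar u}\bar z_\sigma$ are. They are Lipschitz near $\bar\lambda$ if $T_\lambda u$ and $J^\sigma_{\lambda,u}z$ are Lipschitz in $\lambda$ near $\bar\lambda$, uniformly for $(u,z)$ near $(\bar u,\bar z_\sigma)$.*

*If the pairs in $\Gamma$ are globally admissible, then* (3.8) *and uniqueness hold on the whole ball $X$ of Definition* 2.1.

*Proof.* By Lemma 3.3, every point of $C(\Gamma)$ comes from an admissible pair. By (S) and Lemma 3.1(b), the open sets $\{\zeta:h_\rho(\zeta)>\gamma\}$, with $(\rho,\gamma)$ running over these pairs, cover $\Sigma$. Compactness provides finitely many such pairs $(\rho_j,\gamma_j)$, $1\le j\le m$, with

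$$\theta:=\max_{\zeta\in\Sigma}\min_j\frac{\gamma_j}{h_{\rho_j}(\zeta)}<1.$$

Put $\alpha=\min_\Sigma\operatorname{Re}\zeta$ and $\beta=\max_\Sigma|\zeta|$. Since $T_\lambda$ is $\beta$-Lipschitz on $X$, Assumption 2.1 gives $T_\lambda x\to-\bar a$ as $(x,\lambda)\to(\bar u,\bar\lambda)$. We may therefore shrink $X$ and choose $N$ so that Definition 2.1 applies on $N$, and (2.5) holds for each $(\rho_j,\gamma_j)$ whenever

$$\lambda\in N,\qquad u,v,x\in X,\qquad w=x-\rho_jT_\lambda x.$$

In the global case $X$ need not be shrunk.

We first solve the frozen problem, as in [4] and [17, Theorem 4]. Let $\rho_0=\alpha/\beta^2$. On $X$, the map $x\mapsto J^{\rho_0}_{\lambda,v}(x-\rho_0T_\lambda x)$ has Lipschitz constant at most $\kappa=\sqrt{1-\alpha^2/\beta^2}<1$. It moves $\bar u$ by a distance $\omega(v,\lambda)$ that tends to $0$ as $(v,\lambda)\to(\bar u,\bar\lambda)$, by (3.4). After shrinking $N$, there is thus a closed ball $Y\subset X$ about $\bar u$, of radius $\varepsilon>0$, such that this map sends $X$ into itself for all $(v,\lambda)\in Y\times N$. Its fixed point $S_\lambda v$ is the only $x\in X$ with $0\in T_\lambda x+A_\lambda(x,v)$, and

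$$\|S_\lambda v-\bar u\|\le\omega(v,\lambda)/(1-\kappa).$$

Following the scheme of [8], we show that $S_\lambda$ is a contraction. Let $u,v\in Y$, and suppose that $x=S_\lambda u$ and $y=S_\lambda v$ are distinct. For $\zeta=\zeta_\lambda(x,y)$, choose $j$ with $\gamma_j\le\theta h_{\rho_j}(\zeta)$, and put $w=y-\rho_jT_\lambda y$. Since $y=J^{\rho_j}_{\lambda,v}w$, Lemma 3.1(a) gives

$$h_{\rho_j}(\zeta)\|y-x\|\le\|J^{\rho_j}_{\lambda,v}w-J^{\rho_j}_{\lambda,u}w\|\le\gamma_j\|u-v\|.$$

Hence $\|S_\lambda u-S_\lambda v\|\le\theta\|u-v\|$.

Shrink $N$ so that $\|S_\lambda\bar u-\bar u\|<(1-\theta)\varepsilon$. Then $S_\lambda$ maps $Y$ into its interior and has a unique fixed point $u(\lambda)$, which satisfies

$$\|u(\lambda)-\bar u\|\le\frac{\omega(\bar u,\lambda)}{(1-\kappa)(1-\theta)}.$$

The fixed points of $S_\lambda$ are exactly the solutions of (2.1) in $Y$. This proves (a).

For (b), let $y\in X$, $y\ne u(\lambda)$, and choose $j$ as above for $\zeta=\zeta_\lambda(u(\lambda),y)$. Lemma 3.1(a), with $B=A_\lambda(\cdot,u(\lambda))$, and (2.5) give

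$$\big(h_{\rho_j}(\zeta)-\gamma_j\big)\|y-u(\lambda)\|\le\|y-J^{\rho_j}_{\lambda,y}(y-\rho_jT_\lambda y)\|.$$

Here $h_{\rho_j}(\zeta)-\gamma_j\ge\gamma_j(1-\theta)/\theta$. By (3.3), estimate (3.8) holds for all $y\in X$ with

$$c_\sigma=\frac{\theta}{1-\theta}\max_j\frac{\max\{1,\rho_j/\sigma\}}{\gamma_j}.\tag{3.10}$$

This also proves the last assertion of the theorem.

The first statement in (c) follows from Lemma 2.1. For (3.9), take $y=u'$ in (3.8), and use $u'=J^\sigma_{\lambda',u'}z'$ and nonexpansiveness. Finally,

$$\|z(\lambda)-z'\|\le(1+\sigma\beta)\|u(\lambda)-u'\|+\sigma\|T_\lambda u'-T_{\lambda'}u'\|.$$

Together with (a) and (3.9), this gives (d). ∎

Condition (S) cannot be weakened, whatever $\Sigma$ and $\Gamma$ are. As in [16, Theorem 3.6], the operator $T$ in our examples is a scaled rotation. The operator $A$ is obtained from a separating line.

THEOREM 3.2. *Suppose that* (S) *fails. Then there are two problems* (2.1), *with $M=\mathbb R$ and $\bar\lambda=0$, having the following properties. In both, $T_\lambda=T$ is linear and of type $\Sigma$ on all of $H$, every pair in $\Gamma$ is globally admissible, each resolvent is Lipschitz in $\lambda$ uniformly in $u$ and $w$, and $\bar u=0$ is the only solution for $\lambda=0$.*

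(a) *In the first, $H=\mathbb R^2$. For $\lambda\ne0$, the solutions form a nondegenerate segment. This segment shrinks to $0$ as $\lambda\to0$, but its distance from $0$ is at least $(6|\lambda|)^{1/3}$.*

(b) *In the second, $H=\ell^2$, and there is no solution for any $\lambda\ne0$.*

*If $\Gamma$ consists of one pair, both problems can be chosen of the form* (2.2).

*Proof.* Let $H$ be $\mathbb C$ or the complex space $\ell^2$, regarded as a real Hilbert space. Define, respectively,

$$G_\lambda(u)=\operatorname{median}\{r,\ \sin r+\lambda,\ \sin r+2\lambda\},\qquad r=\operatorname{Re}u,$$

$$G_\lambda(u)=(\lambda,\operatorname{Re}u_1,\operatorname{Re}u_2,\dots).$$

Both maps are nonexpansive in $u$ and Lipschitz in $\lambda$, and their values have real coordinates.

The fixed points of the first map are the real numbers $r$ for which $r-\sin r$ lies between $\lambda$ and $2\lambda$. They behave as in (a), because $r-\sin r$ is an increasing homeomorphism of $\mathbb R$ and $|r-\sin r|\le|r|^3/6$. A fixed point of the second map has every coordinate equal to $\lambda$, so there is none for $\lambda\neq0$. For $\lambda=0$, both maps fix only $0$. It remains to construct inclusions whose solutions are these fixed points.

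Choose $\zeta=\xi+i\eta\in\Sigma$ at which (S) fails, and put $Tx=\zeta x$. The set of $(p,q)\in\mathbb R^2$ satisfying (3.2) is

$$D=\{(p,q):p<1,\ q<|\zeta|^2-\eta^2/(1-p)\}.$$

It is nonempty, open, convex and disjoint from $C(\Gamma)$. Hence there is $(b_1,b_2)\ne0$ with

$$\inf_{C(\Gamma)}(b_1p+b_2q)\ge\sup_D(b_1p+b_2q).$$

Decreasing either coordinate keeps a point in $D$, so $b_1,b_2\ge0$. Write $g=G_\lambda(u)$.

If $b_2=0$, then $\gamma\ge1$ for all pairs in $\Gamma$. Take $A_\lambda(\cdot,u)=\partial\iota_{\{g\}}$. Then $J^\rho_{\lambda,u}w=g$, so these pairs are globally admissible.

If $b_2>0$, normalize so that $(b_1,b_2)=(s^2,1)$ with $s\ge0$. Then

$$\sup_D(s^2p+q)=s^2+|\zeta|^2-\inf_{t>0}\,(s^2t+\eta^2/t)=|\zeta-is|^2.$$

Thus $\gamma\ge\rho|\zeta-is|/|1-i\rho s|$ for all $(\rho,\gamma)\in\Gamma$. Take

$$A_\lambda(x,u)=-isx-(\zeta-is)g.$$

This operator is maximal monotone in $x$, and

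$$J^\rho_{\lambda,u}w=\frac{w+\rho(\zeta-is)g}{1-i\rho s}.$$

Again all pairs in $\Gamma$ are globally admissible.

For the last assertion, let $\Gamma=\{(\rho,\gamma)\}$. Then $\gamma\ge h_\rho(\zeta)$ by Lemma 3.1(b). Put

$$e=h_\rho(\zeta)\,\frac{1+\rho\zeta}{|1+\rho\zeta|}\in\mathbb C.$$

Since $|1+\rho\zeta-2e|=|1-\rho\zeta|$, the vectors $1-e$ and $\rho\zeta-e$ are orthogonal in $\mathbb R^2$. Choose a line through $0$ containing the first and orthogonal to the second. Let $K\subset H$ be the closed real subspace of vectors whose coordinates all lie on this line, and set

$$\varphi_\lambda(x,u)=\iota_K(x-eg)-\rho^{-1}\langle eg,x\rangle,\qquad A_\lambda(\cdot,u)=\partial\varphi_\lambda(\cdot,u).\tag{3.11}$$

Its resolvents are affine in $g$. In particular, $J^\rho_{\lambda,u}w=P_Kw+eg$, where $P_K$ is the orthogonal projection, so $(\rho,\gamma)$ is globally admissible. Moreover, $(1-e)g\in K$ and $(\rho\zeta-e)g\in K^\perp$.

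In each of the three constructions, $x=g$ solves $0\in Tx+A_\lambda(x,u)$. By strong monotonicity it is the only solution. Hence (2.1) is equivalent to $u=G_\lambda(u)$. ∎

For one step size we obtain the exact form of the theorem of [9].

COROLLARY 3.1. *Let Assumption* 2.1 *hold, let $T_\lambda$ be locally of type $\Sigma(\alpha,\beta)$, and let $(\rho,\gamma)$ be admissible. If $\gamma<\gamma^*(\rho)$, then the conclusions of Theorem* 3.1 *hold with*

$$c_\rho=\frac1{\gamma^*(\rho)-\gamma}.$$

*Neither the threshold nor this constant can be improved, even for mixed quasi-variational inequalities in $\mathbb R^2$.*

*Proof.* By Lemma 3.1(b), the minimum of $h_\rho$ on $\Sigma(\alpha,\beta)$ is attained at $\zeta=\alpha+i\sqrt{\beta^2-\alpha^2}$, and so equals $\gamma^*(\rho)$. In the proof of Theorem 3.1 we may therefore use the single pair $(\rho,\gamma)$, with $\theta=\gamma/\gamma^*(\rho)$. Formula (3.10) gives the stated constant.

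The threshold is sharp by Theorem 3.2. For the constant, use (3.11) with this $\zeta$, $H=\mathbb C$ and $G_\lambda(u)=\theta\operatorname{Re}u+\lambda$. Then $(\rho,\gamma)$ is globally admissible and $u(\lambda)=\lambda/(1-\theta)$. For $\sigma=\rho$, the expression in parentheses in (3.9) equals $\gamma^*(\rho)|\lambda-\lambda'|$, so (3.9) is an equality. ∎

*Remark* 3.2. The earlier smallness conditions are recovered as follows.

(i) With $\zeta$ as in the last proof, $\gamma^*(\rho)$ exceeds the right side of (1.1) by $\frac12(|1+\rho\zeta|+|1-\rho\zeta|)-1$. This is nonnegative, and positive if $\alpha<\beta$.

(ii) Suppose that one constant $\gamma$ serves for all $\rho$. This holds for projections satisfying (2.5) globally, and for $A(x,u)=B(x-\Phi(u))$ with $\Phi$ $\gamma$-Lipschitz. Letting $q\to0$ in (1.2) gives the condition $\gamma<\alpha/\beta$ of [8, 17]. If $T_\lambda$ is also a gradient, then by [17, Theorem 2] we may take for $\Sigma$ the half-disc
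$$|\zeta|^2+\alpha\beta\le(\alpha+\beta)\operatorname{Re}\zeta,\qquad\operatorname{Im}\zeta\ge0.$$
There $\operatorname{Re}\zeta/|\zeta|\ge2\sqrt{\alpha\beta}/(\alpha+\beta)$, which gives the second bound of [16, 17].

(iii) In contact mechanics [14], the functions $\varphi(\cdot,u)$ have a common domain, on which
$$\varphi(x,v)-\varphi(x,u)+\varphi(y,u)-\varphi(y,v)\le\mu\|u-v\|\,\|x-y\|,\qquad0<\mu<\alpha.$$
Adding the inequalities that define the two resolvents shows that $(\rho,\rho\mu)$ is admissible for every $\rho$. Then (1.2) holds for small $\rho$.

*Remark* 3.3. Passing to the convex hull gives a real gain. Take $\alpha=0.8$, $\beta=1$ and $\Gamma=\{(10,c),(0.1,\,0.1c)\}$. Condition (1.2) reads $p<1$ and $(1-p)(1-q)>0.36$, and neither pair satisfies it when $c\ge0.8$. For $c=0.85$, however, the midpoint of $C(\Gamma)$ has $p=q=0.505c^2<0.4$, so Theorem 3.1 applies.

For $c=1.1$, condition (S) fails, and Theorem 3.2 gives ill-posed inclusions. Mixed quasi-variational inequalities with these same constants still satisfy the conclusions of Theorem 3.1. Indeed, Lemma 3.3 with $k=1$ makes $(1,\,0.605)$ admissible, and $0.605^2<0.4$. Thus (S) is exact for the inclusions (2.1) with any set of step sizes, and for the inequalities (2.2) with one step size. For (2.2) with several step sizes, Lemma 3.3 gives a weaker sufficient condition, which we do not claim to be necessary.

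## REFERENCES

1. R. P. Agarwal, Y. J. Cho, and N. J. Huang, Sensitivity analysis for strongly nonlinear quasi-variational inclusions, *Appl. Math. Lett.* **13**, No. 6 (2000), 19–24.
2. H. H. Bauschke and P. L. Combettes, "Convex Analysis and Monotone Operator Theory in Hilbert Spaces," 2nd ed., Springer, Cham, 2017.
3. C. Christof and G. Wachsmuth, Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities, arXiv:2105.05895.
4. S. Dafermos, Sensitivity analysis in variational inequalities, *Math. Oper. Res.* **13** (1988), 421–434.
5. E. M. Gafni and D. P. Bertsekas, Two-metric projection methods for constrained optimization, *SIAM J. Control Optim.* **22** (1984), 936–964.
6. P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, *J. Fixed Point Theory Appl.* **19** (2017), 2241–2270.
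7. J. J. Moré and D. C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.* **4** (1983), 553–572.
8. Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete Contin. Dyn. Syst.* **31** (2011), 1383–1396.
9. M. A. Noor and K. I. Noor, Sensitivity analysis for quasi-variational inclusions, *J. Math. Anal. Appl.* **236** (1999), 290–299.
10. M. A. Noor and W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Matematiche (Catania)* **49** (1994), 313–331.
11. J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Math. Oper. Res.* **12** (1987), 474–484.
12. R. R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces, *Pacific J. Math.* **77** (1978), 523–531.
13. E. K. Ryu, R. Hannah, and W. Yin, Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry, *Math. Program.* **194** (2022), 569–619.
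14. M. Sofonea and A. Matei, "Mathematical Models in Contact Mechanics," Cambridge Univ. Press, Cambridge, 2012.
15. R. U. Verma, Sensitivity analysis for relaxed cocoercive nonlinear quasivariational inclusions, *J. Appl. Math. Stochastic Anal.* **2006** (2006), Article 52041.
16. G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control, *Calc. Var. Partial Differential Equations* **59**, No. 2 (2020); arXiv:1909.02934.
17. G. Wachsmuth, From resolvents to generalized equations and quasi-variational inequalities: Existence and differentiability, *J. Nonsmooth Anal. Optim.* **3** (2022), Article 8537.
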